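# When the self consistent Gaussian Process is exact: shifted targets with far more data than channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveh and Ringel proposed that a finite Bayesian network behaves as a Gaussian Process (GP) trained on a self consistently shifted target, even when the number of samples $n$ far exceeds the number of channels $C$. We prove this for networks whose output is a sum of independent channels, with square loss, fixed noise, and labels and prior outputs of bounded mean square. If each channel obeys Talagrand's transport inequality with a vanishing constant, the posterior of the training outputs is within $o(\sqrt n)$ of the shifted GP posterior in Wasserstein distance, and the log evidence is determined up to $o(n)$. For one hidden layer with fixed bounded readouts and a Lipschitz activation, it suffices that $n\ll Cd_{\rm eff}$, where $d_{\rm eff}$ is an effective input dimension. For a two-layer convolutional network (CNN) with both layers trained and a bounded Lipschitz activation, it suffices that $n\ll C\min(N_{\rm eff},S_{\rm eff})$, in terms of an effective window count and filter size. A variant covers the linear CNN. For Gaussian inputs, a low-rank teacher, $N\asymp S$, $1\ll C\ll NS$ and $n\asymp\sqrt{CNS}$, it gives an exact learning curve with a sharp onset of learning. Two counterexamples delimit the range of the theory.

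## 1. Introduction

An infinitely wide Bayesian network is a GP with a fixed kernel [2], and it cannot learn features. Naveh and Ringel [1] proposed a way to keep the GP formulas at finite width. One leaves the kernel unchanged and shifts the target. The shift solves a nonlinear equation built from the higher cumulants of the prior.

Their derivation is a saddle point approximation of an $n$-dimensional integral. The output is a sum of $C$ independent channels, so classical theory would justify this step at fixed $n$ and large $C$. The proposal is meant for the opposite situation: one experiment in [1] has $n=650$ and $C=8$. There the dimension is much larger than the number of summands, and the fluctuations around the saddle point are as large as the signal. The approximation was supported by a heuristic criterion and by simulations.

We show that the relevant count is the number of weights, suitably measured, rather than the number of channels. Throughout, the loss is the square loss, and asymptotic statements assume fixed noise and labels and prior outputs of bounded mean square.

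1. We prove a saddle point theorem for sums of independent vectors that satisfy a transport inequality with a small constant (§3). It places no restriction on the ratio $n/C$. It identifies the full posterior law on the training set, the evidence, and the posterior of a single channel. Averaged test predictions follow under a differentiability condition.

2. We verify the hypothesis for nonlinear two-layer networks (§4.1). For ReLU or tanh units with fixed bounded readouts and isotropic inputs, the theory is exact whenever $n$ is small compared with the number of trained weights. For a tanh CNN with both layers trained, $N$ disjoint windows of size $S$ and Gaussian inputs, it is exact for $N+S\log(nN)\le n\ll C\min(N,S)$.

3. We extend the theorem to quadratic channels and solve the linear CNN of [1] (§4.2–4.3). In the regime stated in the abstract, a rank-one teacher of unit norm is learned with test error $\min\{1,(1+\sigma^2)^2CNS/n^2\}+o(1)$. The number of channels may diverge arbitrarily slowly.

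4. We show that the theory can fail when $n$ is an arbitrarily small fixed fraction of the number of weights. With trained readouts and a single window, it can fail already at $n=C$ (§4.4).

### 1.1 Additional related work

Saddle point approximations go back to Daniels [3]. Their high-dimensional versions [4, 5] control densities up to a factor $1+o(1)$. In our notation the error term of [5] has order $n^2/C$. We work on the coarser exponential scale and allow $n\gg C$. Large deviation principles for wide networks [6, 7] keep the data fixed.

The particle approximation bounds for mean-field Langevin dynamics [8, 9] compare the posterior with a tilted product measure, as we do. In the standard scaling used here, that comparison loses a term of order $n$ and gives no vanishing error per sample. The missing term is the log-determinant in Theorem 1. For the same reason our result is not an instance of naive mean-field theory [10].

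Kernel renormalization [11, 12] and kernel adaptation [13, 14] give other descriptions of finite networks. For nonlinear networks they rest on Gaussian or variational approximations, as does the recent theory of condensed hidden units [15]. Rigorous results include exact solutions of linear networks [16] and reductions for matched teacher and student [17]. Theorem 1 allows nonlinear channels and arbitrary labels of bounded mean square.

Our proof uses Talagrand's inequality [18], Marton's sequential coupling [19], the Stein kernels of Courtade, Fathi and Pananjady [20], a variant of the Wasserstein bound of Ledoux, Nourdin and Peccati [21], and a mutual information inequality familiar from [22]. The new ingredients are the matching bounds of Apps. A.3 and A.4.

## 2. Preliminaries

We collect the outputs on the training set in a vector

$$f=\sum_{c=1}^C X_c(\theta_c)\in\mathbb R^n .$$

The channel parameters $\theta_c$ lie in Euclidean spaces and have a product prior $\gamma=\otimes_c\gamma_c$. Each $X_c$ is centered under $\gamma_c$; a nonzero prior mean is subtracted from the labels $g\in\mathbb R^n$. The GP kernel is $K=\sum_cK_c$, where $K_c=\operatorname{Cov}_{\gamma_c}X_c$. The posterior is

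$$\pi(d\theta)=Z^{-1}e^{-|g-f|^2/2\sigma^2}\gamma(d\theta).$$

For Gaussian priors this is the equilibrium of noisy gradient descent with weight decay [1]. We write $\langle\cdot\rangle$ for posterior averages and $\pi_c$ for the marginals of $\pi$.

Let $\mathcal C(t)=\log\mathbb E_\gamma e^{t\cdot f}$ and

$$D=\max_{t\in\mathbb R^n}\Big\{t\cdot g-\frac{\sigma^2}{2}|t|^2-\mathcal C(t)\Big\}.\tag{1}$$

In every model below, $\mathcal C$ is finite on an open set and diverges at its boundary, if it has one. The maximizer $\bar t$ is therefore unique and stationary. Put $\bar f=\nabla\mathcal C(\bar t)=g-\sigma^2\bar t$. Then

$$\boxed{\ \Delta g=\nabla\mathcal C(\bar t)-K\bar t,\qquad \bar f=\Delta g+K(K+\sigma^2I)^{-1}(g-\Delta g).\ }\tag{2}$$

These are the target shift equations of [1], with the cumulant series summed. We also need the ordinary GP posterior covariance and the tilted prior:

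$$\Sigma=\sigma^2K(K+\sigma^2I)^{-1},\qquad \mu=\otimes_c\mu_c,\quad \mu_c\propto e^{\bar t\cdot X_c}\gamma_c .$$

We write $W_2$ for the quadratic Wasserstein distance. A law $q_0$ on $\mathbb R^n$ *satisfies $T_2(\ell)$* if

$$W_2(q,q_0)^2\le 2\ell^2\,\mathrm{KL}(q\|q_0)\quad\text{for every law }q.$$

The standard Gaussian satisfies $T_2(1)$ [18]. Hence any $\ell$-Lipschitz image of it satisfies $T_2(\ell)$. The symbol $c_0$ denotes an absolute constant that may change between occurrences.

## 3. A saddle point theorem for the posterior

**Theorem 1.** *Suppose that the prior law of each $X_c$ satisfies $T_2(\ell)$. Let $B\ge1$ satisfy $|g|^2+\operatorname{Tr}K\le Bn\sigma^2$, and put $\varepsilon=c_0B(\ell/\sigma)^{1/5}$. Then, for all $n$ and $C$,*

$$\boxed{\ W_2\big(\operatorname{Law}_\pi(f),\,\mathcal N(\bar f,\Sigma)\big)^2\le\varepsilon n\sigma^2,\ }\tag{3}$$

$$\Big|-\log Z-D-\tfrac12\log\det(I+K/\sigma^2)\Big|\le\varepsilon n,\tag{4}$$

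$$\sum_c\mathrm{KL}(\pi_c\|\mu_c)+\frac{|\langle f\rangle-\bar f|^2}{2\sigma^2}\le\varepsilon n.\tag{5}$$

The proof is in App. A. Feature learning enters (3) only through the mean, while the covariance is that of the unshifted GP. This accounts for the observation in [1] that finite width affects the variance much less than the mean.

**Why the saddle point works.** A channel has typical norm $\sqrt{n/C}$, which may be large, but its variance in each direction is at most $\ell^2$. The posterior has relative entropy $O(n)$. By the transport inequality, it changes the channels by a total squared amount $O(\ell^2n)$. These changes are too small to alter the fluctuations of the sum. They can still add coherently and move its mean by order $\sqrt n$, which is the target shift.

The posterior must also correlate the channels in order to suppress their fluctuations. The main step of the proof shows that this costs $\frac12\log\det(I+K/\sigma^2)$ to leading order, whatever the mean is.

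**Predictions off the training set.** Call $h=\sum_ch_c(\theta_c)$ an additive observable. An example is $h=n\,\mathbb E_x[s(x)f(x)]$, the overlap of the network with a test function $s$. The self consistent prediction for $h$ is $\mathbb E_\mu h$. Define $D(J)$ by replacing $\mathcal C(t)$ in (1) with $\log\mathbb E_\gamma e^{t\cdot f+Jh}$ and taking the supremum.

**Corollary 2.** *Assume (5), and let each $h_c$ be integrable under $\pi$ and $\mu$. For every real $J$,*

$$J\langle h\rangle\le D(0)-D(J)+\varepsilon n,\qquad J\,\mathbb E_\mu h\le D(0)-D(J).$$

*In particular, suppose $\varepsilon\to0$ and $D(J)/n$ converges near $J=0$ to a function differentiable at $0$. Then $\langle h\rangle-\mathbb E_\mu h=o(n)$.*

## 4. Two-layer models

### 4.1 Nonlinear networks

Let $\phi$ be 1-Lipschitz. Our first model is fully connected, with fixed readouts $b_c\in[-1,1]$:

$$f(x)=\frac1{\sqrt C}\sum_cb_c\,\phi(w_c\cdot x),\qquad w_c\sim\mathcal N(0,I_d/d).\tag{6}$$

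Assume $\frac1n\sum_\nu|x_\nu|^2\le d$, and define $d_{\rm eff}=d/\|\frac1n\sum_\nu x_\nu x_\nu^\top\|_{\rm op}$.

Our second model is a CNN with both layers trained and $|\phi|\le1$:

$$f(x)=\frac1{\sqrt{CN}}\sum_{c}\sum_{i=1}^Na_{ic}\,\phi(w_c\cdot\tilde x_i),\qquad a_c\sim\mathcal N(0,I_N),\quad w_c\sim\mathcal N(0,I_S/S).\tag{7}$$

The windows $\tilde x_i\in\mathbb R^S$ may overlap. Let $\Phi(w)$ be the $n\times N$ matrix with entries $\phi(w\cdot\tilde x_{\nu i})$, and define

$$N_{\rm eff}=\frac{nN}{\sup_w\|\Phi(w)\|_{\rm op}^2},\qquad S_{\rm eff}=\frac{S}{\|\frac1{nN}\sum_{\nu,i}\tilde x_{\nu i}\tilde x_{\nu i}^\top\|_{\rm op}}.$$

**Proposition 3.** *In both models $\operatorname{Tr}K\le n$, and Theorem 1 applies with*

$$\ell^2=\frac{n}{Cd_{\rm eff}}\ \text{ for (6)},\qquad \ell^2=\frac nC\Big(\frac1{N_{\rm eff}}+\frac1{S_{\rm eff}}\Big)\ \text{ for (7)}.$$

*In (7), suppose also that the training windows are independent standard Gaussians, that $\phi$ is odd and nondecreasing, and that $n\ge2$ and $n\ge N+S\log(nN)$. Then $N_{\rm eff}\ge N/c_0$ and $S_{\rm eff}\ge S/c_0$ with probability at least $1-c_0e^{-n}$.*

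The first assertion holds for deterministic inputs and needs no teacher. The proof is in App. B.1.

### 4.2 Quadratic channels and the two layer linear CNN

In both toy models of [1], a channel is a quadratic form in Gaussian weights. Such a channel generally has exponential tails and violates $T_2$. The conclusion survives because the posterior is invariant under rotations of the channel index.

**Proposition 4.** *Let $\theta_c\sim\mathcal N(0,I_p)$ and $X_c=\psi(\theta_c)-\mathbb E\psi$, where each coordinate of $\psi$ is a quadratic form. Suppose that the Jacobian satisfies $\|\nabla\psi(\theta)\|_{\rm op}\le L|\theta|$. With $B$ as in Theorem 1, assume $C\le n$ and $Bn\le Cp$. Then (3)–(5) hold with $\ell=L\sqrt p$.*

The proof is in App. B.2. To describe the linear CNN, arrange the disjoint windows of an input as the rows of an $N\times S$ matrix $x$. Then

$$f(x)=\operatorname{Tr}(M^\top x),\qquad M=\frac1{\sqrt{CNS}}\sum_ca_cw_c^\top,\tag{8}$$

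where $a_c$ and $w_c$ are now both standard Gaussian. This is the model of [1] with unit prior scales.

### 4.3 The learning curve of the linear CNN

Let $\operatorname{soft}_\kappa$ replace each singular value $s$ of a matrix by $(s-\kappa)_+$.

**Theorem 5.** *In (8), let the inputs have independent standard Gaussian entries, and let $g_\nu=\operatorname{Tr}(M_*^\top x_\nu)$. Assume that $M_*$ is deterministic, with bounded rank and Frobenius norm, and that $\sigma>0$ is fixed. Suppose*

$$N\asymp S,\qquad 1\ll C\ll NS,\qquad n\asymp\sqrt{CNS}.$$

*Then, in probability,*

$$\boxed{\ \big\|\langle M\rangle-\operatorname{soft}_\kappa(M_*)\big\|_F\to0,\qquad \kappa=(1+\sigma^2)\frac{\sqrt{CNS}}{n}.\ }$$

The proof is in App. C. The test error of the mean predictor is therefore $\sum_i\min(s_i,\kappa)^2+o(1)$, where the $s_i$ are the singular values of the teacher. Mode $i$ starts to be learned at $n=(1+\sigma^2)\sqrt{CNS}/s_i$.

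In this regime $C\ll n\ll NS$, and the GP test predictor tends to zero. All learning is due to the target shift.

The scale $\sqrt{CNS}$ was predicted in [1] from a pole of the equivalent kernel equation, located at $\sigma^2\sqrt{CNS}/n$. The exact test shrinkage has $1+\sigma^2$ in place of $\sigma^2$, and it involves no fitted parameter.

### 4.4 Where the theory stops being exact

**Proposition 6.** *In each of the following cases, $|\langle f\rangle-\bar f|^2/n$ stays bounded away from zero as $n\to\infty$.*

*(a) Model (6) with ReLU activation, $b_c=1$, $\sigma=1$, $d=n$, inputs $x_\nu=\sqrt d\,e_\nu$, any fixed $C$, and a suitable constant label depending only on $C$.*

*(b) Model (8) with $N=1$, $S=C=n$, inputs $x_\nu=\sqrt S\,e_\nu$, fixed $\sigma$, and $|g|^2=(1+\sigma^2)n$.*

In (a), $n/(Cd_{\rm eff})=1/C$. So no fixed bound on this ratio, however small, ensures asymptotic exactness. In (b) there are more than $n^2$ weights but only $n$ readouts. So the total number of weights is not the right count when both layers are trained. Case (b) is the regime of kernel renormalization [11]. The proofs are in App. D.

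## 5. Discussion

We have given a sufficient condition under which the shifted GP describes the whole posterior on the training set: every channel must satisfy a transport inequality on a scale below the noise. This permits channels of large norm and far more data than channels. Within this range, a nonconvex posterior is determined to leading order by the concave maximization (1).

The results have limits. They concern equilibrium and say nothing about the time needed to reach it. The errors are averaged over the training set, and they are too coarse to locate the spectral outlier studied in [1]. The exponent $1/5$ was not optimized. ReLU CNNs with trained readouts are not covered, and neither is the small-noise phase retrieval threshold of [1].

Two extensions seem most worthwhile. One is to allow a few strong input directions, which reduce the effective dimensions above. The other is to treat several hidden layers, where the channels of the last layer are independent only conditionally.

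## Appendix A: Proof of the saddle point theorem

We rescale so that $\sigma=1$.

### A.1 A variational identity

Let $\rho$ be a law on the parameters. Substituting $\log(d\mu/d\gamma)=\bar t\cdot f-\mathcal C(\bar t)$ and $g=\bar f+\bar t$ gives

$$\mathcal E(\rho):=\mathrm{K L}(\rho\|\gamma)+\tfrac12\mathbb E_\rho|g-f|^2
=D+\mathrm{KL}(\rho\|\mu)+\tfrac12\mathbb E_\rho|f-\bar f|^2.\tag{A1}$$

The Gibbs principle states that $\min\mathcal E=\mathcal E(\pi)=-\log Z$. We have $\mathcal E(\gamma)\le Bn/2$ and $\mathrm{KL}(\mu\|\gamma)=D-|\bar t|^2/2$. Hence

$$0\le D\le-\log Z\le Bn/2,\qquad \mathrm{KL}(\pi\|\gamma),\ \mathrm{KL}(\mu\|\gamma)\le Bn/2.\tag{A2}$$

Since $\operatorname{Tr}\Sigma\le n$ and $\log\det(I+K)\le Bn$, (A1) and (A2) prove the theorem when $\ell\ge1$. From now on assume $0<\ell<1$.

Let $I(\cdot\,;\cdot)$ denote mutual information. The total correlation of the channels is

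$$\mathcal I=\mathrm{KL}(\pi\|\otimes_c\pi_c)=\sum_cI(\theta_c;\theta_{<c})\le\mathrm{KL}(\pi\|\gamma)\le Bn/2 .$$

Writing $\mathcal M$ for the left side of (5), we obtain from (A1)

$$-\log Z=D+\mathcal M+\mathcal I+\tfrac12\operatorname{Tr}\operatorname{Cov}_\pi f.\tag{A3}$$

The rest of the proof uses only two consequences of $T_2(\ell)$.

**(S)** There are random matrices $\tau_c(\theta_c)$ with $\mathbb E_\gamma\|\tau_c\|_F^2\le\ell^2\operatorname{Tr}K_c$ and

$$\mathbb E_\gamma[X_c\cdot v(X_c)]=\mathbb E_\gamma\operatorname{Tr}\big(\tau_c^\top\nabla v(X_c)\big)$$

for all smooth vector fields $v$ with bounded first and second derivatives.

**(T)** Let $\rho\in\{\pi,\mu\}$, order the channels arbitrarily, and put $p_c=\rho(d\theta_c\mid\theta_{<c})$. Then

$$\sum_c\mathbb E_\rho\,W_2\big(\operatorname{Law}_{p_c}X_c,\operatorname{Law}_{\gamma_c}X_c\big)^2\le\ell^2Bn.$$

Property (T) follows from data processing, the chain rule and (A2).

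For (S) we follow [20]. Linearizing $T_2(\ell)$ gives the Poincaré inequality $\operatorname{Var}u(X_c)\le\ell^2\mathbb E|\nabla u(X_c)|^2$ [23]. Since $X_c$ is centered,

$$|\mathbb E\,X_c\cdot v(X_c)|\le\ell\sqrt{\operatorname{Tr}K_c}\,\big(\mathbb E\|\nabla v(X_c)\|_F^2\big)^{1/2}.$$

The Riesz theorem on the closure of these gradients in $L^2$ produces $\tau_c$. Taking $v$ linear in (S) shows that $\mathbb E\tau_c=K_c$.

### A.2 Gaussian approximation of groups of channels

Set

$$m=\lceil2\ell^{-2/5}\rceil,\qquad H=K/m,\qquad \zeta=3\big(\ell\sqrt m\,Bn\big)^{1/2}.$$

**Lemma A1.** *There is a partition of the channels into groups $I_1,\dots,I_m$, some possibly empty, whose sums $F_j=\sum_{c\in I_j}X_c$ satisfy*

$$\sum_jW_2\big(\operatorname{Law}_\gamma F_j,\mathcal N(0,H)\big)^2\le4\ell\sqrt m\,Bn.$$

*Proof.* Fix a group with sum $F$, and let $\tau$ be the sum of its matrices $\tau_c$. By independence, $(F,\tau)$ satisfies the identity in (S). Put $s^2=\mathbb E\|\tau-H\|_F^2$.

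For $\eta>0$ and $u\in[0,1]$, let $Y_u=\sqrt uF+V_u$. Here $V_u$ is an independent centered Gaussian with covariance $Q_u=\eta I+(1-u)H$. For $\varphi\in C_c^\infty$, property (S) and Gaussian integration by parts give

$$\frac d{du}\mathbb E\varphi(Y_u)=\tfrac12\mathbb E\operatorname{Tr}\big((\tau-H)^\top\nabla^2\varphi(Y_u)\big)
=\tfrac12\mathbb E\big[\nabla\varphi(Y_u)\cdot(\tau-H)Q_u^{-1}V_u\big].$$

So the law of $Y_u$ solves a continuity equation whose velocity has $L^2$ norm at most $s/(2\sqrt\eta)$. That norm bounds its speed in $W_2$ [24, Thm. 8.3.1]. Removing the noise of variance $\eta$ at both ends,

$$W_2\big(\operatorname{Law}F,\mathcal N(0,H)\big)\le2\sqrt{\eta n}+\frac{s}{2\sqrt\eta}.$$

Optimizing over $\eta$ gives $W_2^2\le4s\sqrt n$.

Now assign the channels to groups independently and uniformly. The matrices $\mathbf 1_{c\in I_j}\tau_c$ are independent over $c$ and have means $K_c/m$. The average of $s_j^2$ is therefore at most $\ell^2Bn/m$. So the average of $\sum_j4s_j\sqrt n$ is at most $4\ell\sqrt{mB}\,n$. Since $B\ge1$, some partition satisfies the claim. ∎

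Relabel the channels so that the groups are consecutive. For $\rho\in\{\pi,\mu\}$, generate the following variables in order.

- At channel $c$, draw $\theta_c$ from $p_c$. Draw with it a vector $X_c^0$ that has the prior law of $X_c$ and is optimally coupled to $X_c(\theta_c)$, conditionally on the past.
- After group $j$, draw $G_j\sim\mathcal N(0,H)$, optimally coupled to $F_j^0=\sum_{c\in I_j}X_c^0$. Use only $F_j^0$ and fresh randomness.

Then $\theta\sim\rho$. Each $X_c^0$ is independent of everything generated before channel $c$, and each $G_j$ is independent of everything generated before group $j$. Put

$$\hat X_c=\int X_c\,dp_c,\qquad R_j=\sum_{c\in I_j}(X_c-\hat X_c)-G_j.$$

**Lemma A2.** *For all deterministic matrices $0\preceq Q_j\preceq I$,*

$$\sum_j\mathbb E|R_j|^2\le\zeta^2,\qquad
\Big(\sum_j\sum_{c\in I_j}\mathbb E\,X_c^\top Q_jX_c\Big)^{1/2}\le\Big(\sum_j\operatorname{Tr}Q_jH\Big)^{1/2}+\zeta.\tag{A4}$$

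*Proof.* The vectors $X_c-X_c^0-\hat X_c$ are martingale differences. By (T), their second moments sum to at most $\ell^2Bn$. Lemma A1 and the triangle inequality give the first bound, because $\ell\sqrt{Bn}+2(\ell\sqrt mBn)^{1/2}\le\zeta$.

For the second bound, replace each $X_c$ by $X_c^0$, at a cost of $\ell\sqrt{Bn}$. Independence gives $\sum_{c\in I_j}\mathbb E|Q_j^{1/2}X_c^0|^2=\mathbb E|Q_j^{1/2}F_j^0|^2$. Then replace $F_j^0$ by $G_j$ using Lemma A1. ∎

### A.3 Upper bound on the free energy

We build a trial law that equals $\mu$ within each group and has negative correlations between groups.

First we construct jointly Gaussian vectors $G_1',\dots,G_m'$, each with law $\mathcal N(0,H)$. The eigendirections of $K$ are treated independently. For an eigenvalue $k>0$, put $\lambda=1/(1+k)$. Give the $m$ coordinates in this direction the correlation matrix with eigenvalue $\lambda$ on $(1,\dots,1)$ and eigenvalue $(m-\lambda)/(m-1)$ on its orthogonal complement. The diagonal entries of this matrix equal one.

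The sum of these coordinates has variance $k\lambda=1-\lambda$. Their relative entropy with respect to independent coordinates is

$$\tfrac12\log(1+k)-\frac{m-1}2\log\Big(1+\frac{1-\lambda}{m-1}\Big)
\le\tfrac12\log(1+k)-\frac{1-\lambda}2+\frac1{4(m-1)}.$$

Summing over directions gives $\mathbb E|\sum_jG_j'|^2\le n$ and

$$\mathrm{KL}\big(\operatorname{Law}G'\,\|\,\mathcal N(0,H)^{\otimes m}\big)+\tfrac12\mathbb E\Big|\sum_jG'_j\Big|^2
\le\tfrac12\log\det(I+K)+\frac n{4(m-1)}.\tag{A5}$$

Apply App. A.2 with $\rho=\mu$. For each $j$ it defines a conditional law of $(\theta_c)_{c\in I_j}$ given $G_j$. Feed the $G_j'$ into these kernels independently, and call the resulting parameter law $\rho'$.

Independent Gaussian inputs would produce $\mu$. By data processing, $\mathrm{KL}(\rho'\|\mu)$ is therefore at most the relative entropy in (A5). Each group keeps its joint law with its own Gaussian input, so

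$$f-\bar f=\sum_jG_j'+\sum_jR_j,\qquad \mathbb E\Big|\sum_jR_j\Big|^2\le m\zeta^2.$$

Inserting $\rho'$ in (A1),

$$\begin{aligned}-\log Z&\le D+\tfrac12\log\det(I+K)+\frac n{4(m-1)}+\zeta\sqrt{mn}+\frac{m\zeta^2}2\\
&\le D+\tfrac12\log\det(I+K)+c_0\ell^{1/5}Bn.\end{aligned}\tag{A6}$$

### A.4 Lower bound on the cost of correlations

We use the following inequality. If $V\sim\mathcal N(0,Q)$, $X$ is square integrable and $\eta>0$, then

$$|\mathbb E\,V\cdot X|\le\eta\,I(V;X)+\frac1{2\eta}\mathbb E\,X^\top QX.\tag{A7}$$

It follows by applying the Donsker–Varadhan inequality to the law of $V$ given $X$, and averaging.

Apply App. A.2 with $\rho=\pi$. Define

$$P_j=\big(I+(m-j+1)H\big)^{-1},\qquad \omega_j=\sum_{i\le j}P_iG_i,\qquad \Omega_j=\sum_{i\le j}P_i^2H,\qquad \omega=\omega_m.$$

The choice of $P_j$ is modeled on linear-quadratic control. Each $\omega_j$ is exactly Gaussian, with covariance $\Omega_j$.

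For an eigenvalue $h$ of $H$, compare $\sum_{i=1}^mh/(1+ih)$ and $\sum_{i=1}^mh/(1+ih)^2$ with the integrals over $[0,m]$ and $[1,m+1]$. This gives

$$\sum_j\operatorname{Tr}P_jH\ge\log\det(I+K)-\operatorname{Tr}H,\qquad \Sigma-H\preceq\Omega_m\preceq\Sigma\preceq I.\tag{A8}$$

Completing the square,

$$\tfrac12\operatorname{Tr}\operatorname{Cov}_\pi f=\mathbb E[\omega\cdot f]-\tfrac12\operatorname{Tr}\Omega_m+\tfrac12\mathbb E|f-\langle f\rangle-\omega|^2.\tag{A9}$$

For $c\in I_j$, the vectors $G_i$ with $i>j$ are independent of $X_c$. Hence $\mathbb E[\omega\cdot f]=A_1+A_2+A_3$, where

$$A_1=\sum_j\sum_{c\in I_j}\mathbb E[\omega_{j-1}\cdot X_c],\quad
A_2=\sum_j\mathbb E[P_jG_j\cdot(G_j+R_j)],\quad
A_3=\sum_j\sum_{c\in I_j}\mathbb E[P_jG_j\cdot\hat X_c].$$

*Response to earlier groups.* Given everything generated before it, $\theta_c$ has law $p_c$. So $I(\omega_{j-1};X_c)\le I(\theta_{<c};\theta_c)$. Apply (A7) with $\eta=1$, and then (A4) with $Q_j=\Omega_{j-1}$. Since $\sum_j\operatorname{Tr}\Omega_{j-1}H\le Bn$,

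$$A_1\ge-\mathcal I-\tfrac12\sum_j\operatorname{Tr}\Omega_{j-1}H-\zeta\sqrt{Bn}-\tfrac12\zeta^2.$$

*Fresh fluctuations.* By Cauchy–Schwarz, (A4) and $\operatorname{Tr}\Omega_m\le n$,

$$A_2\ge\sum_j\operatorname{Tr}P_jH-\zeta\sqrt n.$$

*Response within a group.* After all other variables have been generated, draw a fresh copy $\theta_c'$ from $p_c$. Then $\theta_c'$ has marginal $\pi_c$, and

$$\mathbb E[P_jG_j\cdot\hat X_c]=\mathbb E[P_jG_j\cdot X_c(\theta_c')].$$

The chain $G_j\to\theta_{<c}\to\theta_c'$ is Markov, so $I(G_j;\theta_c')\le I(\theta_{<c};\theta_c)$. Apply (A7), sum over $c$, and optimize over $\eta$. Using (A4) with $Q_j=P_j^2H$,

$$A_3\ge-\sqrt{2\mathcal I}\Big(\sqrt{\operatorname{Tr}\Omega_mH}+\zeta\Big)\ge-\frac{Bn}{\sqrt m}-\zeta\sqrt{Bn}.$$

The main terms combine as

$$\sum_j\operatorname{Tr}P_jH-\tfrac12\sum_j\operatorname{Tr}\Omega_{j-1}H-\tfrac12\operatorname{Tr}\Omega_m
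=\sum_j\operatorname{Tr}\Big[P_jH-\tfrac12P_j^2H\big(I+(m-j)H\big)\Big].$$

This is at least $\frac12\sum_j\operatorname{Tr}P_jH$, because $P_j(I+(m-j)H)\preceq I$. By (A8), (A9) and the choice of $m$,

$$\mathcal I+\tfrac12\operatorname{Tr}\operatorname{Cov}_\pi f\ge\tfrac12\log\det(I+K)+\tfrac12\mathbb E|f-\langle f\rangle-\omega|^2-c_0\ell^{1/5}Bn.\tag{A10}$$

### A.5 Conclusion and test observables

Equations (A3), (A6) and (A10) give (4), and also

$$\mathcal M+\tfrac12\mathbb E|f-\langle f\rangle-\omega|^2\le c_0\ell^{1/5}Bn.$$

This contains (5) and bounds $\mathbb E|f-\bar f-\omega|^2$. Add to $\omega$ an independent Gaussian with covariance $\Sigma-\Omega_m$. By (A8), its second moment is at most $Bn/m$. This proves (3). ∎

*Proof of Corollary 2.* Restore $\sigma$. The algebra of (A1), applied to the marginals, rewrites (5) as

$$\sum_c\mathrm{KL}(\pi_c\|\gamma_c)+\frac{|g-\langle f\rangle|^2}{2\sigma^2}\le D+\varepsilon n.$$

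Apply Donsker–Varadhan to each channel, and use $|z|^2/2\sigma^2\ge t\cdot z-\sigma^2|t|^2/2$. For every additive observable $h'$ and every $t$,

$$\langle h'\rangle-\log\mathbb E_\gamma e^{h'}+t\cdot(g-\langle f\rangle)-\frac{\sigma^2}2|t|^2\le D+\varepsilon n.\tag{A11}$$

Take $h'=t\cdot f+Jh$ and the supremum over $t$. The same argument applies to $\mu$ with $\varepsilon=0$. For the last assertion, divide by $nJ$, let $n\to\infty$, and then let $J\to0$ from both sides. ∎

## Appendix B: Verification of the hypotheses

### B.1 Nonlinear networks

In (6), $X_c$ is a function of the standard Gaussian $\sqrt d\,w_c$ with squared Lipschitz constant at most $n/(Cd_{\rm eff})$. The Gaussian Poincaré inequality gives $\operatorname{Tr}K\le n$.

In (7), $\operatorname{Tr}K\le n$ because $|\phi|\le1$. Let $q$ be any law of $(w,a)$. By the chain rule, write its relative entropy to the prior as $k_w+k_a$, where $k_w$ is the contribution of the marginal of $w$.

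Couple $w$ with a prior sample $w^0$ so that $\mathbb E|w-w^0|^2\le2k_w/S$. Given $(w,w^0)$, couple $a\sim q(\cdot\mid w)$ with a standard Gaussian $a^0$ so that $\mathbb E|a-a^0|^2\le2k_a$. Then $a^0$ is independent of $(w,w^0)$, and

$$\Phi(w)a-\Phi(w^0)a^0=\Phi(w)(a-a^0)+\big(\Phi(w)-\Phi(w^0)\big)a^0.$$

The first term has second moment at most $2nNk_a/N_{\rm eff}$. The second has second moment

$$\mathbb E\|\Phi(w)-\Phi(w^0)\|_F^2\le2nNk_w/S_{\rm eff}.$$

Dividing by $CN$ and using Cauchy–Schwarz, the squared distance between the output laws is at most $2\ell^2(k_w+k_a)$. Any output law of finite relative entropy lifts to such a $q$ with the same relative entropy. This proves $T_2(\ell)$.

For Gaussian windows we use the following fact [25, Thm. 4.4.5]. An $n_1\times n_2$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $c_0(\sqrt{n_1}+\sqrt{n_2}+u)$, with probability at least $1-2e^{-u^2}$. Applied to the $nN\times S$ matrix of windows, it gives the bound on $S_{\rm eff}$.

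For $N_{\rm eff}$, write

$$\phi(z)=\int_0^\infty\operatorname{sgn}(z)\mathbf 1_{|z|>u}\,\phi'(u)\,du.$$

The measure $\phi'(u)du$ is nonnegative and has mass at most one. So it suffices to bound, uniformly in $w$, the matrices with entries $\operatorname{sgn}(w\cdot\tilde x_{\nu i})\mathbf 1_{|w\cdot\tilde x_{\nu i}|>1}$. By the Sauer–Shelah lemma for halfspaces, there are at most $(2nN+1)^{S+1}\le e^{c_0n}$ of them.

Multiplying the windows by independent signs preserves their law, and multiplies the matrix entries by the same signs. Condition on the windows and take a union bound with $u=c_0\sqrt n$. This gives $\sup_w\|\Phi(w)\|_{\rm op}^2\le c_0n$ with the stated probability. ∎

### B.2 Quadratic channels

It suffices to verify (S) and (T) with $\ell^2=c_0L^2p$.

The coordinates of $X_c$ are eigenfunctions of the Ornstein–Uhlenbeck operator of degree two. So $\tau_c=\frac12\nabla\psi\nabla\psi^\top$ satisfies the identity in (S), and $\mathbb E\|\nabla\psi\|_F^2=2\operatorname{Tr}K_c$. By homogeneity,

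$$\mathbb E\|\tau_c\|_F^2\le\tfrac14L^2\,\mathbb E\big[|\theta_c|^2\|\nabla\psi\|_F^2\big]=\tfrac12L^2(p+2)\operatorname{Tr}K_c.$$

For (T), put $r(\theta)=(|\theta|-\sqrt p)_+$. Start from $|\psi(\theta)-\psi(\xi)|\le L\max(|\theta|,|\xi|)\,|\theta-\xi|$, and distinguish whether the maximum exceeds $2\sqrt p$. This gives

$$|\psi(\theta)-\psi(\xi)|^2\le4L^2p\,|\theta-\xi|^2+64L^2\big(r(\theta)^4+r(\xi)^4\big).$$

Couple each $p_c$ with the standard Gaussian by Talagrand's inequality. By (A2), the first terms sum to at most $4L^2pBn$. Since $Bn\le Cp$, it remains to prove

$$\mathbb E_\rho\,r(\theta_c)^4\le c_0(Bn/C)^2\qquad\text{for }\rho\in\{\gamma,\mu,\pi\}.\tag{B1}$$

Under $\gamma$, Gaussian concentration bounds this moment by $c_0$, and $Bn/C\ge1$.

The laws $\mu_c$ are identical centered Gaussians. Their optimal coupling with $\gamma_c$ is linear, so the displacement $\Delta$ is Gaussian, with $\mathbb E|\Delta|^2\le Bn/C$. Hence $\mathbb E|\Delta|^4\le3(Bn/C)^2$. Since $r$ is 1-Lipschitz, (B1) follows for $\mu$.

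For $\pi$, let $\Theta$ be the $p\times C$ matrix with columns $\theta_c$. The likelihood depends only on $\Theta\Theta^\top$. So $\theta_c$ has the law of $\Theta u$, where $u$ is an independent uniform unit vector. Thus $\mathbb E_\pi r(\theta_c)^4=\mathbb E_\pi\Gamma^4$, with

$$\Gamma(\Theta)=\big(\mathbb E_u\,r(\Theta u)^4\big)^{1/4}.$$

We have $\mathbb E_\gamma\Gamma\le c_0$. Since $\mathbb E_u|Au|^4\le3\|A\|_F^4/C^2$, the function $\Gamma$ is $3^{1/4}C^{-1/2}$-Lipschitz. Also $\pi\le e^{Bn/2}\gamma$ by (A2). Gaussian concentration gives

$$\pi(\Gamma>c_0+s)\le\exp\Big(\frac{Bn}2-\frac{Cs^2}{2\sqrt3}\Big).$$

Integrating the minimum of this bound and one proves (B1). ∎

## Appendix C: Solution of the linear CNN

Write $(A,A')=\operatorname{Tr}A^\top A'$ and $(\mathcal XA)_\nu=(A,x_\nu)$. Put $\Lambda=\sqrt{CNS}$ and $\beta=1+\sigma^2$, so that $\Lambda=n\kappa/\beta$. Let $r$ bound the rank of $M_*$, and put $M_0=\operatorname{soft}_\kappa(M_*)$.

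The assumptions give $N+S\ll n\ll NS$ and $C\ll n\ll C(N+S)$. With probability tending to one,

$$\|\mathcal X^*t\|_F^2=(1+o(1))NS|t|^2,\qquad
\Big|\tfrac1n\mathcal XA\cdot\mathcal XA'-(A,A')\Big|\le o(1)\|A\|_F\|A'\|_F,\tag{C1}$$

uniformly over all $t$ and all $A,A'$ of rank at most $2r$. The first estimate is the singular value bound for Gaussian matrices [25, Thm. 4.6.1]. The second is the restricted isometry property for $n\gg r(N+S)$ [26].

Work on this event. Then $B=O(1)$, and we may take $L^2=2n/\Lambda^2$ and $p=N+S$. So $L^2p\to0$, and Proposition 4 gives (A11) with $\varepsilon\to0$.

Gaussian integration yields

$$\Psi(T):=\log\mathbb E_\gamma e^{(T,M)}=-\frac C2\log\det\big(I-T^\top T/\Lambda^2\big)$$

for $\|T\|_{\rm op}<\Lambda$, and $\Psi=\infty$ otherwise. Moreover $\mathcal C(t)=\Psi(\mathcal X^*t)$.

**An upper bound on $D$.** Let $\|\cdot\|_1$ denote the nuclear norm. If $\mathcal C(t)$ is finite, then

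$$t\cdot g\le\Lambda\|M_0\|_1+t\cdot\mathcal X(M_*-M_0),\qquad \mathcal C(t)\ge\frac{\|\mathcal X^*t\|_F^2}{2NS}.$$

Use (C1), maximize over $t$, and note that $(M_*-M_0,M_0)=\kappa\|M_0\|_1$. This gives

$$D\le\frac n{2\beta}\big(\|M_*\|_F^2-\|M_0\|_F^2\big)+o(n).\tag{C2}$$

**A family of dual vectors.** Let $\|U\|_F\le\kappa/2$, and put $M_U=\operatorname{soft}_\kappa(M_*+U)$. By Weyl's inequality, $M_U$ has rank at most $r$. Define

$$t=\mathcal X(M_*-M_U)/\beta,\qquad T=\mathcal X^*t+nU/\beta.$$

All estimates below are uniform in $U$. By (C1),

$$\frac T\Lambda=\frac{M_*+U-M_U}{\kappa}+Y,\qquad \|Y\|_{\rm op}=o(1),\qquad \|Y\|_F^2=O(n/C).$$

The first matrix on the right has operator norm at most one and bounded Frobenius norm. So the fourth powers of the singular values of $T/\Lambda$ sum to $O(1)+o(n/C)$.

Fix $\delta\in(0,1/2)$. Eventually $\|(1-\delta)T/\Lambda\|_{\rm op}\le1-\delta/2$. On that range, $-\log(1-s^2)\le s^2+O_\delta(s^4)$. Since $C\ll n\ll NS$,

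$$\Psi((1-\delta)T)\le\frac{\|T\|_F^2}{2NS}+o(n)=\tfrac12|t|^2+o(n).$$

Apply (A11) with the observable $(1-\delta)(T,M)$ and the vector $(1-\delta)t$. The terms containing $\mathcal X\langle M\rangle$ cancel, leaving

$$(1-\delta)\frac n\beta(U,\langle M\rangle)+(1-\delta)\,t\cdot g-\frac\beta2|t|^2\le D+o(n).$$

By (C1), $t\cdot g=O(n)$ and

$$t\cdot g-\frac\beta2|t|^2=\frac n{2\beta}\big(\|M_*\|_F^2-\|M_U\|_F^2\big)+o(n).$$

Together with (C2), this gives

$$(1-\delta)(U,\langle M\rangle)\le\tfrac12\big(\|M_U\|_F^2-\|M_0\|_F^2\big)+O(\delta)+o(1).$$

The function $\frac12\|\operatorname{soft}_\kappa(\cdot)\|_F^2$ is half the squared distance to an operator norm ball. Its gradient is $\operatorname{soft}_\kappa$, which is 1-Lipschitz. The first term on the right is therefore at most $(U,M_0)+\frac12\|U\|_F^2$.

Choose $U$ of small fixed norm $\eta$ in the direction of $\langle M\rangle-M_0$. Then

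$$(1-\delta)\,\eta\,\|\langle M\rangle-M_0\|_F\le\tfrac12\eta^2+O(\delta)+o(1).$$

Let $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$. This proves Theorem 5. ∎

For comparison, the GP mean is $\mathcal X^*(K+\sigma^2I)^{-1}g/(NS)$. By (C1), its squared Frobenius norm is $O(n/NS)\to0$.

## Appendix D: The two counterexamples

**(a)** The problem factorizes into $n$ copies of a scalar problem. Its centered output is $F=C^{-1/2}\sum_c(\xi_c^+-\mathbb E\xi_c^+)$, with standard Gaussian $\xi_c$. Let $y$ be the centered label. For the scalar problem,

$$Z(y)e^{D(y)}=\mathbb E_\mu e^{-(F-\bar f)^2/2},\qquad \frac d{dy}(\log Z+D)=\langle F\rangle-\bar f.$$

At $y=0$ the first expression is strictly less than one.

Now let $y\to-\infty$. Since $F$ is bounded below, $\bar t=y-\bar f\to-\infty$. Each $\xi_c^+$ then tends to zero in $L^1(\mu)$, and the first expression tends to one.

Hence $\langle F\rangle\ne\bar f$ for some $y$. With this label at every training point, the error per sample is a positive constant.

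**(b)** Given $u=\frac1C\sum_ca_c^2$, the prior output is $\mathcal N(0,uI_n)$. Therefore $\langle f\rangle=g\,\langle u/(u+\sigma^2)\rangle$. The likelihood of $u$ is proportional to

$$\exp\Big[-\frac n2\Big(\log(u+\sigma^2)+\frac{1+\sigma^2}{u+\sigma^2}\Big)\Big].$$

It is maximal at $u=1$, where the prior also concentrates exponentially in $n$. So $\langle f\rangle=(1+o(1))\,g/(1+\sigma^2)$.

On the other hand, $\mathcal C(t)=-\frac C2\log(1-|t|^2/C)$. Equation (2) gives $\bar f=g\,\bar u/(\bar u+\sigma^2)$, where $\bar u$ is the unique solution in $(1,\infty)$ of

$$1-\frac1{\bar u}=\frac{1+\sigma^2}{(\bar u+\sigma^2)^2}.$$

This solution does not depend on $n$, so the two predictors differ by a nonvanishing multiple of $g$. ∎
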